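# Short Proofs of the Charikar–Guha Bounds for k-Median and Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Charikar and Guha that metric $k$-median has a combinatorial 4-approximation algorithm. A single greedy scan of the facilities is run at two nearby prices, and the smaller output is padded with centers from the larger. The analysis is one inequality per demand point, checked in three cases. It uses no dual growth process, randomized rounding or swap argument. For $n$ points with $L$-bit integer distances and demands, the algorithm is deterministic and takes $O(n^2(L+\log n))$ time, compared with the original $O(n^2(L+n)\log n)$. We also give a brief derivation of a ratio of 1.62 in $O(n^3)$ time for metric uncapacitated facility location, using a known greedy algorithm. This implies their ratios 1.853 and 1.728.

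## 1 Introduction

This paper revisits the work of Charikar and Guha [6] on the metric $k$-median and facility location problems. Our main subject is their 4-approximation for $k$-median, which runs in $O(n^2(L+n)\log n)$ time [6, Theorem 5.5].

The first constant ratio for $k$-median is due to Charikar, Guha, Tardos and Shmoys [7]. Jain and Vazirani [14] obtained ratio 6 by putting a price on centers, searching for two nearby prices that yield too few and too many centers, and mixing the two solutions at random. Charikar and Guha reduced this ratio to 4. Their proof establishes continuity of the dual variables in the price, augments both solutions, and analyzes a random mixture through a long case distinction.

Two shorter routes to ratio 4 have since become standard. Jain, Mahdian, Markakis, Saberi and Vazirani [13] analyze a greedy bidding process by dual fitting and lose a factor 2. They then lose another factor 2 in the randomized rounding of [14]. Arya et al. [2] show that local optima under exchanges of $p$ centers have ratio $3+2/p$, and Gupta and Tangwongsan [11] simplified that analysis. Reaching 4 in this way requires a system of test exchanges with $p\ge2$, a convergence argument, and a search among at least all double exchanges.

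Better ratios are known through more involved methods. These include LP rounding [8], pseudo-approximation [16], two algorithms with ratio $2+\epsilon$ [10, 4], and ratios below 2 [3, 5]. A recent preprint claims the optimal ratio $1+2/e+\epsilon$ [19]. The iterative rounding of [4] is simple if $k$ centers are required only in expectation, but it needs substantial further work to open at most $k$.

For facility location, Charikar and Guha obtained ratio 1.853 in cubic time, and 1.728 with the help of linear programming [6, Theorems 4.2 and 4.3]. Later ratios include 1.61 [13] and 1.52 [17], both proved with factor-revealing linear programs, and recently the threshold value $1.463\ldots$ [12].

### 1.1 Our Results

In Section 2 we prove from first principles that metric $k$-median with $L$-bit integer distances and demands has a deterministic 4-approximation running in $O(n^2(L+\log n))$ time. The algorithm opens exactly $k$ centers, and the ratio carries no $\epsilon$. A remark extends it to real inputs, in $O(n^3\log n)$ arithmetic operations and with the ratio measured against the LP relaxation.

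The components of the algorithm have clear antecedents.

- The radii and the scan are those of Mettu and Plaxton [18], with different constants. Archer, Rajagopalan and Shmoys [1] showed that a variant of that scan is suitable for Lagrangian relaxation. They also bounded the integrality gap of $k$-median by 3, without a polynomial time algorithm.
- The search on the price is from [14]. So is the step in which each center of the small solution marks its nearest center in the large one.
- Augmenting the small solution from the large one is an idea of [6].
- Points that pay for several open centers also appear in the Euclidean algorithm of [9].

What we add is the following observation. An unmarked center lies at least half its radius away from the small solution. If the radii are defined with the constant 3, this distance is exactly enough for a point to afford paying for one center of each solution. Hence *any* unmarked centers can be used as padding, and no rounding step is left to analyze. The two prices are compared only through the monotonicity of the radii.

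Section 3 is independent of Section 2 and gives ratio 1.62 in $O(n^3)$ time for metric uncapacitated facility location. The algorithm and the two inequalities used there are known, and the ratio is not a record. We include the section because a weighted average of the two inequalities yields both facility location bounds quoted above, without greedy augmentation or a factor-revealing program. We do not revisit the other results of [6], such as the local search analysis and the gap examples.

### 1.2 Problem Definition

An instance consists of $n$ points with metric distances $c_{ij}$. Each point $j$ has a demand $d_j\ge0$. We assume that $W=\sum_j d_j$ is positive, since otherwise both problems are trivial. A nonempty subset of the points, possibly all of them, are *facilities*. For a set $A$ of facilities, write
$$c(j,A)=\min_{a\in A}c_{aj},\qquad \operatorname{cost}(A)=\sum_j d_j\,c(j,A),$$
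with $c(j,\emptyset)=\infty$.

The *$k$-median problem* asks for $k$ facilities, called centers, of minimum cost. Here $k$ lies between 1 and the number of facilities, and $OPT$ denotes the minimum.

In the *uncapacitated facility location problem*, each facility has an opening cost $f_i\ge0$, and any nonempty set $A$ may be opened. The objective is $F+C$, where $F=\sum_{i\in A}f_i$ is the facility cost and $C=\operatorname{cost}(A)$ is the service cost.

We write $x^+=\max(x,0)$. Running times count arithmetic operations and comparisons.

## 2 Augmentation for the k-Median Problem

Section 2.1 describes the scan at a fixed price, and Section 2.2 combines two scans into a solution. Section 2.3 bounds its cost, and Section 2.4 bounds the running time.

### 2.1 Radii and Nets

For a price $z\ge0$, the *radius* $\rho_i(z)$ of facility $i$ is the least $\rho\ge0$ such that
$$\sum_j d_j\,(\rho-3c_{ij})^+=z. \tag{1}$$
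The left side is continuous, nondecreasing and unbounded in $\rho$, and it vanishes at 0. So the radius exists, is nondecreasing in $z$, and equals 0 when $z=0$.

Scan the facilities in nondecreasing order of radius, breaking ties by index. Keep facility $i$ if every facility kept earlier is at distance at least $\rho_i(z)$ from it. The set of kept facilities is the *net* $N(z)$.

**Lemma 2.1** *Let $N=N(z)$ and $\rho_i=\rho_i(z)$. For every facility $i$ and every $s\in N$:*

*(a) $c_{ss'}\ge\max(\rho_s,\rho_{s'})$ for all $s'\in N\setminus\{s\}$;*

*(b) $c(i,N)\le\rho_i$;*

*(c) $\rho_s\le\rho_i+c_{si}$.*

**Proof:** Of two kept facilities, the later one has the larger radius and passed the test. This gives (a).

Immediately after $i$ is scanned, some kept facility $s'$, possibly $i$ itself, satisfies $c_{is'}\le\rho_i$. This gives (b).

For (c) we may assume $\rho_s>\rho_i$. Then $s$ is scanned after $i$, so $s\ne s'$, and (a) gives $\rho_s\le c_{ss'}\le c_{si}+\rho_i$. □

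### 2.2 The Algorithm

Let $\Delta$ be the largest distance. At price 0 every facility is kept. At price $W(\Delta+1)$, equation (1) forces every radius to be at least $\Delta+1$, so only one facility is kept.

1. Start with $z'=0$ and $z=W(\Delta+1)$. Bisect the interval $[z',z]$, maintaining $|N(z')|\ge k\ge|N(z)|$, until $z-z'<1/k$.
2. Let $S=N(z)$ and $T=N(z')$. Each $s\in S$ *marks* one nearest member of $T$, choosing itself if $s\in T$.
3. Let $U$ be any set of $k-|S|$ unmarked members of $T$. Output $A=S\cup U$.

Step 1 does not need $|N(\cdot)|$ to be monotone, because the midpoint can always replace one of the endpoints. In Step 3 there are at least $|T|-|S|\ge k-|S|$ unmarked members, and none of them is in $S$. Hence $|A|=k$.

### 2.3 Analysis

Write $r_i=\rho_i(z')$ and $R_i=\rho_i(z)$, so that $r_i\le R_i$. We first show that the added centers are far from $S$.

**Lemma 2.2** *For all $s\in S$ and $u\in U$, we have $r_u\le2c_{su}$.*

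**Proof:** The facility $t$ marked by $s$ differs from $u$ and satisfies $c_{st}\le c_{su}$. By Lemma 2.1(a) for $T$, we get $r_u\le c_{ut}\le c_{su}+c_{st}\le2c_{su}$. □

For $a\in A$, put $\beta_{aj}=(r_a-3c_{aj})^+$, and say that $j$ *pays* $a$ if $\beta_{aj}>0$. By (1), each center collects $\sum_jd_j\beta_{aj}=z'$. The next lemma bounds a point's distance and payments together.

**Lemma 2.3** *For every point $j$ and every facility $i$,*
$$c(j,A)+\sum_{a\in A}\beta_{aj}\;\le\;R_i+c_{ij}.$$

**Proof:** Each $a\in A$ belongs to one of the two nets. Lemma 2.1(c) for that net, together with $r\le R$, gives $r_a\le R_i+c_{ai}$. By the triangle inequality,
$$r_a-c_{aj}\le R_i+c_{ij}\qquad\text{for all }a\in A. \tag{2}$$

If $j$ pays two centers $a$ and $a'$, then
$$c_{aa'}\le c_{aj}+c_{a'j}<(r_a+r_{a'})/3\le\max(r_a,r_{a'}).$$
By Lemma 2.1(a) and $r\le R$, these centers cannot lie in the same net. So $j$ pays at most one center of $S$ and at most one of $U$, which leaves three cases.

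*Case 1: $j$ pays no center.* By Lemma 2.1(b), $c(j,A)\le c_{ij}+c(i,S)\le c_{ij}+R_i$.

*Case 2: $j$ pays only $a$.* The left side is at most $c_{aj}+(r_a-3c_{aj})\le r_a-c_{aj}$. Now apply (2).

*Case 3: $j$ pays $s\in S$ and $u\in U$.* Lemma 2.2 gives $r_u\le2c_{sj}+2c_{uj}$. The left side is therefore at most
$$c_{uj}+(r_s-3c_{sj})+(r_u-3c_{uj})=(r_s-c_{sj})+(r_u-2c_{sj}-2c_{uj})\le r_s-c_{sj}.$$
Again apply (2). □

**Lemma 2.4** $\operatorname{cost}(A)\le4\,OPT+k(z-z')$.

**Proof:** Let $O$ be an optimal set of $k$ centers. Apply Lemma 2.3 with $i$ the member of $O$ nearest to $j$. Since $R_i+c_{ij}=4c_{ij}+(R_i-3c_{ij})$, we obtain
$$c(j,A)+\sum_{a\in A}(r_a-3c_{aj})^+\;\le\;4\,c(j,O)+\sum_{o\in O}(R_o-3c_{oj})^+ .$$
Multiply by $d_j$ and sum over $j$. By (1), the result is $\operatorname{cost}(A)+kz'\le4\,OPT+kz$. □

### 2.4 Running Time

**Theorem 2.5** *For metric $k$-median on $n$ points, with distances and demands that are integers of at most $L$ bits, the algorithm deterministically finds $k$ centers of cost at most $4\,OPT$ in time $O(n^2(L+\log n))$.*

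**Proof:** Lemma 2.4 and Step 1 give $\operatorname{cost}(A)<4\,OPT+1$. Both $\operatorname{cost}(A)$ and $OPT$ are integers, so $\operatorname{cost}(A)\le4\,OPT$.

Sort the distances from each facility once, in $O(n^2\log n)$ total time. The left side of (1) is piecewise linear with breakpoints $3c_{ij}$, so a pass through the sorted list finds a radius in $O(n)$ time. A net therefore takes $O(n^2)$ time. Step 1 computes $O(\log(2kW(\Delta+1)))=O(L+\log n)$ nets, and Steps 2 and 3 take $O(n^2)$ time. All numbers that occur are fractions with $O(L+\log n)$ bits. □

This completes the proof of the main theorem. The following extension is not needed for it.

**Remark (real inputs and the LP bound).** Lemma 2.4 also holds with $OPT$ replaced by the cost $\sum_{i,j}d_jc_{ij}x_{ij}$ of any fractional solution, meaning $0\le x_{ij}\le y_i$, $\sum_ix_{ij}=1$ and $\sum_iy_i\le k$. To see this, average Lemma 2.3 over $i$ with weights $x_{ij}$. The right side is then at most $4\sum_ix_{ij}c_{ij}+\sum_iy_i(R_i-3c_{ij})^+$, and we sum over $j$ as before.

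The additive term can be removed without integrality. The net $N(z)$ is determined by the signs of the $O(n^2)$ functions $\rho_i(z)-\rho_{i'}(z)$ and $\rho_i(z)-c_{ii'}$. For $z>0$, each of these is piecewise linear with $O(n)$ pieces. We can therefore list in sorted order, in $O(n^3\log n)$ time, the two initial prices and all prices between them at which a sign changes. Insert the midpoint between each two consecutive entries, and run the search of Step 1 on this list until $z'$ and $z$ are adjacent.

One of these two prices is a midpoint. It can be moved arbitrarily close to the other without changing its net, and hence without changing $A$. So for real inputs, $O(n^3\log n)$ operations give $k$ centers whose cost is at most 4 times the LP optimum.

## 3 Cost Scaling for Facility Location

We run the second greedy algorithm of [13] with the opening costs multiplied by $\delta\ge1$. Such scaling is used in [6], and is applied to this algorithm in [17], in both cases followed by greedy augmentation. Here no second phase is needed.

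For a time $t\ge0$ and a set $S$ of facilities, define the scaled cost with distances truncated at $t$:
$$\Phi(t,S)=\delta\sum_{i\in S}f_i+\sum_jd_j\min\{t,c(j,S)\}.$$
Opening facility $i$ reduces the second sum by
$$g_i(t,S)=\sum_jd_j\big(\min\{t,c(j,S)\}-c_{ij}\big)^+ .$$

The algorithm starts with $t=0$ and $S=\emptyset$, and raises $t$ to infinity. Whenever an unopened facility has $g_i(t,S)=\delta f_i$, it is opened. Facilities are opened one at a time, and the values $g_i$ are recomputed after each opening. At least one facility opens, because $g_i(t,\emptyset)$ is unbounded.

Let $S_t$ be the set after all openings up to and including time $t$. The function $g_i$ is continuous in $t$, does not increase when $S$ grows, and vanishes if $t=0$ or $i\in S$. Hence
$$g_i(t,S_t)\le\delta f_i\qquad\text{for all }i\text{ and }t. \tag{3}$$

The first inequality below is the usual bound for a solution that no single addition improves [15, 6]. The second is from [13]. We prove both.

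**Lemma 3.1** *Let $F,C$ be the facility and service costs of the output, and let $F^*,C^*$ be those of an optimal solution. Then*
$$C\le\delta F^*+C^*\qquad\text{and}\qquad\delta F+C\le\delta F^*+2C^*.$$

**Proof:** Fix a facility $i$ of the optimal solution, and let $P$ be the set of points it serves. Put $w=\sum_{j\in P}d_j$ and $D=\sum_{j\in P}d_jc_{ij}$. For large $t$, inequality (3) shows that the output serves $P$ at cost at most $\delta f_i+D$. Summing over $i$ proves the first inequality.

Let $\alpha_j$ be the first time $t$ at which $c(j,S_t)\le t$. The value of $\Phi$ starts at 0 and is unchanged by openings. Between openings it grows at rate $\sum_{j:\,\alpha_j>t}d_j$. Therefore $\delta F+C=\sum_jd_j\alpha_j$.

Let $j,l\in P$ and $t<\alpha_j$, so that $c(j,S_t)>t$. If $\alpha_l\ge\alpha_j$, then also $c(l,S_t)>t$. Otherwise the triangle inequality gives $c(l,S_t)\ge t-c_{ij}-c_{il}$. Substitute these bounds into (3), keep only the terms of $P$, drop the positive parts, and let $t$ tend to $\alpha_j$. This yields
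$$w\,\alpha_j\le\delta f_i+D+\sum_{l\in P:\ \alpha_l<\alpha_j}d_l\,(c_{ij}+c_{il}),$$
which also holds trivially when $\alpha_j=0$.

Multiply by $d_j$ and sum over $j\in P$. Each unordered pair of distinct points contributes $d_jd_l(c_{ij}+c_{il})$ at most once, and these terms total at most $wD$. Dividing by $w$ gives $\sum_{j\in P}d_j\alpha_j\le\delta f_i+2D$, an inequality that is trivial if $w=0$. Summing over $i$ proves the second inequality. □

**Theorem 3.2** *Metric uncapacitated facility location on $n$ points has a deterministic 1.62-approximation algorithm that runs in $O(n^3)$ time.*

**Proof:** By Lemma 3.1,
$$F+C=\frac1\delta(\delta F+C)+\Big(1-\frac1\delta\Big)C\;\le\;\delta F^*+\Big(1+\frac1\delta\Big)C^* .$$
Take $\delta=1.62$, for which $1+1/\delta<1.62$.

There are at most $n$ openings. For fixed $S$, the function $g_i(\cdot,S)$ is piecewise linear, with breakpoints among the values $c_{ij}$ and $c(j,S)$. Sort the former once for each facility, and the latter after each opening. Merging the two lists finds the next time at which $g_i=\delta f_i$, if there is one, in $O(n)$ steps. The next opening is thus found in $O(n^2)$ time. □
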